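\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{applemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\dphi}{\widetilde{\phi}}
\newcommand{\syn}{\mathbb{U}^{*}_{\widetilde{\Phi}}}

\title{TaPIR: Transport and Partial Integration\\ for Frame-Agnostic Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-space models (SSMs) can track the expansion coefficients of a signal while the signal is being observed.
The main result of SaFARi is that such a model exists for a general frame, over either a growing or a sliding window.
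Its proof differentiates an integral with moving limits and a moving kernel, once for each window.
We obtain both models from one integration by parts, applied to a polynomial on a fixed interval, and density of the polynomials gives the general case.
The matrix formula for the sliding window also needs a pointwise reconstruction property, which the original proof assumes.
We show that this assumption cannot be dropped.
We call the argument TaPIR: Transport and Partial Integration for Representation.
\end{abstract}

\section{Introduction}

A model of streaming data needs a summary of the past that it can update without reading the past again.
HiPPO \citep{gu2020} takes this summary to be a vector of orthogonal expansion coefficients, and shows that it evolves according to a linear state-space model (SSM).
SaFARi \citep{safari} extends the construction to frames.
Its central result, which has one theorem for a growing window and one for a sliding window, expresses the SSM in terms of the frame and its dual.
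These formulas have since been used to build sequence models from wavelets \citep{wavessm}.

The derivation of SaFARi keeps the signal still and moves the frame.
The current time then enters the limits of integration, the argument of each frame element and, for the growing window, the normalization.
Each occurrence has to be differentiated.
In this paper we keep the frame still and move the signal, so that time occurs in only one place.

Our contributions are the following:
\begin{itemize}
\item \textbf{One computation for both measures:} Both SaFARi theorems follow from the single line in Eq.~\ref{eq:line}. The complete proof, including discontinuous inputs, uses integration by parts, density of polynomials in $L^2$, and the reconstruction formula for frames.
\item \textbf{Exact scope:} We prove the scaled theorem in operator and matrix form, and the translated theorem in operator form. The translated matrix form is false for some frames, and we prove it under a necessary and sufficient condition.
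\end{itemize}

Section~\ref{sec:background} discusses earlier derivations, and Section~\ref{sec:prelim} fixes notation and hypotheses.
Section~\ref{sec:tapir} states the results, whose proofs occupy Appendices~\ref{app:lemma} and~\ref{app:theorems}.
Section~\ref{sec:implementation}, on which those proofs do not depend, treats truncation, endpoint errors and frames with jumps.
Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

\subsection{State-space models for online approximation}

Given an input $u$ and functions $\phi_n$ on $[0,1]$, the state at time $T>0$ is
\begin{equation}\label{eq:coeff}
c_n(T)=\frac1\ell\int_{T-\ell}^{T}u(t)\,\overline{\phi}_n\Big(\frac{t-T+\ell}{\ell}\Big)\,dt .
\end{equation}
The window length is $\ell=T$ for the \emph{scaled} measure, and a constant $\ell=\theta$ for the \emph{translated} measure.
The goal is to find $A$ and $B$, independent of $u$ and $T$, such that $\ell\,\dot c=-Ac+Bu$.

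\subsection{HiPPO, SaFARi and related derivations}

\citet{gu2020,gu2023} differentiate the coefficients and close the system with identities for the derivatives of the basis.
\citet{safari} apply the Leibniz integral rule to Eq.~\ref{eq:coeff} and close the system by expanding each differentiated frame element in the frame.
(Our references to that paper are to its May 2025 arXiv version.)
\citet{stockel} builds a system that generates a polynomial basis, and then subtracts a decoded copy of the delayed input.
\citet{park} treat the scaled Legendre system rigorously for integrable inputs by diagonalizing it.
\citet{lag} warp the history to a canonical interval, derive a discrete recurrence for an orthonormal basis, and recover the differential equation as the step size tends to zero.

The closest precedent for our method is in the theory of delay equations.
There it is classical that a sliding history solves a transport equation, which is the starting point of Legendre--tau methods \citep{ito,provoost}.
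The dynamics of the Legendre coefficients of the history are obtained by integration by parts in, for example, \citet{seuret}.
We borrow this idea.
Our contribution is to arrange it as one proof of the SaFARi theorems that covers both measures, general frames and nonsmooth inputs.

\subsection{Limitations of the existing proof}

The Leibniz argument is short and, for continuous $u$ and continuously differentiable $\phi_n$, its differentiation step is standard.
However, it is carried out twice.
The theorems also allow inputs that are only right-continuous, and for these the classical rule needs a supplementary argument, which is not given.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $\cH=L^2(0,1)$, with $\ip fg=\int_0^1f\overline g$.
For any family $\Psi=\{\psi_n\}$ in $\cH$, let $\bU_\Psi f$ be the sequence $\{\ip f{\psi_n}\}$.

\medskip\noindent\textbf{Frame and dual frame:}
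A countable family $\Phi=\{\phi_n\}$ is a frame if $\sum_n|\ip f{\phi_n}|^2$ lies between two fixed positive multiples of $\|f\|^2$ for all $f\in\cH$.
Its dual is $\dphi_n=(\bU_\Phi^*\bU_\Phi)^{-1}\phi_n$.
We use only the reconstruction formula \citep[Chapter~5]{christensen}: for every $f\in\cH$,
\begin{equation}\label{eq:recon}
f=\syn\bU_\Phi f=\sum_j\ip f{\phi_j}\,\dphi_j ,
\end{equation}
and the series converges unconditionally in $\cH$.

\medskip\noindent\textbf{Measures:}
We describe each measure by its window length $\ell$ and a velocity $w$ on $[0,1]$:
\[
\text{scaled: }\ \ell=T,\ \ w(x)=x;\qquad\qquad \text{translated: }\ \ell=\theta,\ \ w(x)=1 .
\]

\noindent\textbf{Inputs:}
As in \citet{safari}, the input $u$ is right-continuous.
It is also locally square integrable, so that its windows belong to the Hilbert space.
An input given only for $t\ge0$ is extended by zero.

\medskip\noindent\textbf{Derivatives of the frame:}
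The SaFARi formulas take inner products with $w\phi_n'$, so they presuppose that this function exists and lies in $\cH$.
We call $\phi\in\cH$ \emph{admissible} if it is locally absolutely continuous on $(0,1)$ and $w\phi'\in\cH$.
Then $h=w\phi$ has derivative $w'\phi+w\phi'\in\cH$, so it extends to an absolutely continuous function on $[0,1]$.
Endpoint values are always one-sided limits.
For the scaled measure $h(0)=0$, since otherwise $\phi=h/x$ would not be square integrable.
Derivatives that are measures are treated in Section~\ref{sec:jumps}.

\medskip\noindent\textbf{Derivatives of the state:}
Equations between sequences are read row by row, and a derivative in $T$ is a right derivative.
This convention is forced, because $c_n$ can have a corner when $u$ jumps.
The proof gives a two-sided derivative whenever $u$ is continuous at $T$ and, for the translated measure, at $T-\theta$.

\section{TaPIR}\label{sec:tapir}

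\subsection{Formulation}

\begin{definition}
The \emph{history} at time $T$ is the function $f_T(x)=u(T-\ell+\ell x)$ on $[0,1]$.
\end{definition}

Thus $f_T(x)$ is $u(Tx)$ or $u(T-\theta+\theta x)$, and Eqs.~\ref{eq:coeff} and~\ref{eq:recon} become
\begin{equation}\label{eq:state}
c(T)=\bU_\Phi f_T,\qquad f_T=\syn c(T).
\end{equation}
For differentiable $u$, the chain rule gives the transport equation
\begin{equation}\label{eq:transport}
\ell\,\partial_Tf_T=w\,\partial_xf_T .
\end{equation}
Integrating it by parts against $\phi$ produces an inflow term, an outflow term and an interior term.

\begin{lemma}\label{lem:balance}
Let $\phi$ be admissible and $h=w\phi$. For either measure, every input $u$ and every $T>0$,
\begin{equation}\label{eq:balance}
\ell\,\frac{d}{dT}\ip{f_T}{\phi}=\overline h(1)\,u(T)-\overline h(0)\,u(T-\ell)-\ip{f_T}{h'} .
\end{equation}
\end{lemma}

Appendix~\ref{app:lemma} contains the proof.
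The two theorems below, which correspond to Theorems~1 and~2 of \citet{safari}, result from substituting Eq.~\ref{eq:state} into this identity (Appendix~\ref{app:theorems}).

\subsection{Uniform scaled measure}

\begin{theorem}\label{thm:scaled}
Let $\Phi$ be a frame of admissible functions, and let $\Upsilon=\{\upsilon_n\}$ with $\upsilon_n(x)=x\phi_n'(x)$.
For every input and every $T>0$, the scaled coefficients satisfy
\begin{equation}\label{eq:scaled}
\dot c(T)=-\frac1TAc(T)+\frac1TBu(T),\qquad A=I+\bU_\Upsilon\syn,\qquad B_i=\overline\phi_i(1).
\end{equation}
The product $Ac(T)$ is also given, with absolutely convergent row sums, by the matrix
\begin{equation}\label{eq:scaledmatrix}
A_{i,j}=\delta_{i,j}+\int_0^1x\,\overline{\phi_i'(x)}\,\dphi_j(x)\,dx .
\end{equation}
\end{theorem}

\subsection{Uniform translated measure}

\begin{definition}
If $f\in\cH$ has a representative that is right-continuous at $0$, its value $f(0)$ is uniquely determined, and we set $\bQ_\Phi f=\{f(0)\overline\phi_n(0)\}$.
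\end{definition}

\begin{theorem}\label{thm:translated}
Let $\Phi$ be a frame of admissible functions, and let $\dot\Phi=\{\phi_n'\}$.
For every input and every $T>0$, the translated coefficients satisfy
\begin{equation}\label{eq:translated}
\dot c(T)=-\frac1\theta Ac(T)+\frac1\theta Bu(T),\qquad A=(\bU_{\dot\Phi}+\bQ_\Phi)\,\syn,\qquad B_i=\overline\phi_i(1).
\end{equation}
Suppose also that the values $\dphi_j(0)$ are defined, and fix an order of summation.
Then row $i$ of the differential equation holds at time $T$ with the matrix
\begin{equation}\label{eq:translatedmatrix}
A_{i,j}=\overline\phi_i(0)\,\dphi_j(0)+\int_0^1\overline{\phi_i'(x)}\,\dphi_j(x)\,dx
\end{equation}
if and only if $\phi_i(0)=0$ or
\begin{equation}\label{eq:endpoint}
\sum_jc_j(T)\,\dphi_j(0)=u(T-\theta).
\end{equation}
\end{theorem}

\citet{safari} write the outflow term as $\bQ_\Phi\bQ_{\widetilde\Phi}^*$, meaning the rank-one matrix in Eq.~\ref{eq:translatedmatrix}, and their proof takes Eq.~\ref{eq:endpoint} as given.
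Under that assumption, Theorem~\ref{thm:translated} is their statement.
Section~\ref{sec:endpoint} shows that the assumption can fail.

\subsection{TaPIR as a simplification of SaFARi}

Table~\ref{tab:compare} compares the two proofs.
The single line in Eq.~\ref{eq:line} replaces both Leibniz computations, and the only function it differentiates in $T$ is a polynomial.
The frame plays no part until the final substitution.
That substitution is the adjoint of the original expansion of the derivatives, and it yields the operator $A$ with no series to regroup.

The differences between the two models are all read off from $w$.
The identity in Eq.~\ref{eq:scaled} comes from $w'=1$, and the scaled model has no outflow because $w(0)=0$.
For the translated model, $w'=0$ and $w(0)=1$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
 & \citet{safari} & This paper\\\midrule
Derivations & one for each measure & one for both\\
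Dependence on $T$ & limits, kernel, normalization & the history alone\\
Calculus & Leibniz rule with moving limits & integration by parts on $[0,1]$\\
Closing the system & expand each derivative, then regroup & substitute $f_T=\syn c$\\
Discontinuous inputs & allowed, but not argued & density of polynomials\\\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:compare}
\end{table}

\section{Implementation Considerations}\label{sec:implementation}

\subsection{Truncation of frames}

Lemma~\ref{lem:balance} concerns one function at a time, so it applies equally to a truncated frame.
Keep the indices $i,j<N$, and form $A^{(N)}$ by putting any approximate duals $g_j\in\cH$ in place of $\dphi_j$ in Eq.~\ref{eq:scaledmatrix}.
For the scaled measure the lemma reads
\[
T\dot c_i=-\sum_{j<N}A^{(N)}_{i,j}c_j+B_iu-\epsilon_i,\qquad
\epsilon_i=\Big\langle f_T-\sum_{j<N}c_jg_j,\ \upsilon_i\Big\rangle .
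\]
This is the perturbed SSM of \citet[Theorem~3]{safari}, with the mixing error written in terms of the reconstruction residual.
For orthonormal Legendre polynomials and $g_j=\phi_j$, the residual is orthogonal to every polynomial of degree below $N$.
Hence $\epsilon=0$, which is the known exactness of HiPPO-LegS.

\subsection{Endpoint errors}\label{sec:endpoint}

Convergence in $\cH$ does not imply Eq.~\ref{eq:endpoint}, even for a smooth history and an orthonormal basis.
Take the Fourier basis $1,\sqrt2\cos2\pi mx,\sqrt2\sin2\pi mx$ $(m\ge1)$, with $\theta=1$, $u(t)=t$ and $T>1$.
Then $c_0=T-\frac12$, the cosine coefficients are zero, and the sines vanish at $0$.
The sum in Eq.~\ref{eq:endpoint} is therefore $T-\frac12$ rather than $T-1$.
The matrix in Eq.~\ref{eq:translatedmatrix} predicts $\dot c_0=\frac12$, whereas $\dot c_0=1$.
The underlying obstruction for periodic bases was noted by \citet{stockel}.

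For a continuously differentiable history, the Fourier series at $0$ converges to the mean of the two endpoint values, so $u(T-\theta)=2\sum_jc_j\phi_j(0)-u(T)$.
Inserting this in Lemma~\ref{lem:balance} doubles both $B$ and the rank-one part of $A$.
This correction is built into the FouT model of \citet{gu2023}, and it accounts for the factor of two reported in Appendix~A.3 of \citet{safari}.

\subsection{Frames with jumps}\label{sec:jumps}

If a frame element jumps, its derivative cannot be taken in the almost-everywhere sense.
For the Haar wavelet, equal to $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1]$, and the input $u=1$, Eq.~\ref{eq:scaled} would read $0=-1/T$.
The derivative must be taken as a measure, and the same proof then applies (Appendix~\ref{app:jumps}).

\begin{proposition}\label{prop:jumps}
Suppose that $\phi\in\cH$, that $h=w\phi$ has bounded variation, and that $u$ is right-continuous and locally bounded.
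Then Eq.~\ref{eq:balance} holds with $\ip{f_T}{h'}$ replaced by $\int_{(0,1)}f_T\,d\overline h$.
\end{proposition}

Since $f_T$ is the unique right-continuous representative of $\syn c(T)$ on $[0,1)$, the operator forms of both theorems extend to frames of such functions.

\section{Conclusions}\label{sec:conclusions}

The SaFARi equations are the transport equation for the history, written in frame coordinates.
One integration by parts proves them for both measures, and it isolates the outflow term as the place where the translated matrix needs more than Hilbert space reconstruction.
A natural next step is to determine, for the wavelet frames used in practice, which inputs satisfy Eq.~\ref{eq:endpoint} and how quickly that series converges.

\appendix
\section{Appendix}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Derivation of the common identity}\label{app:lemma}

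\begin{applemma}[\ref{lem:balance}]
For admissible $\phi$ and $h=w\phi$, we have $\ell\,\frac{d}{dT}\ip{f_T}\phi=R(T)$, where
\[
R(T)=\overline h(1)\,u(T)-\overline h(0)\,u(T-\ell)-\ip{f_T}{h'} .
\]
\end{applemma}

\noindent\textbf{Proof}:
If $u$ is a polynomial, then $f_T(x)$ is a polynomial in $T$ and $x$, and we may differentiate term by term.
By Eq.~\ref{eq:transport} and integration by parts,
\begin{equation}\label{eq:line}
\boxed{\ \ell\,\frac{d}{dT}\ip{f_T}{\phi}=\ip{\partial_xf_T}{h}=\big[f_T\overline h\,\big]_0^1-\ip{f_T}{h'}=R(T).\ }
\end{equation}
Hence, for $0<a<b$,
\begin{equation}\label{eq:integrated}
\ip{f_b}{\phi}-\ip{f_a}{\phi}=\int_a^b\frac{R(T)}{\ell}\,dT .
\end{equation}

Now approximate a general input by polynomials in $L^2(J)$, where $J$ is a compact interval containing the windows for all $T\in[a,b]$.
Since $\|f_T\|\le\ell^{-1/2}\|u\|_{L^2(J)}$ and $f_T$ is linear in $u$, the inner products $\ip{f_T}\phi$ and $\ip{f_T}{h'}$ converge uniformly on $[a,b]$, so their limits are continuous.
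The boundary terms converge in $L^2(a,b)$: they are multiples of $u(T)$ and $u(T-\theta)$, because $h(0)=0$ for the scaled measure.
Thus Eq.~\ref{eq:integrated} holds for $u$, with a right-continuous integrand.
Divide by $b-a$ and let $b\downarrow a$. \hfill$\square$

\subsection{Derivation of SaFARi with the scaled and translated measures}\label{app:theorems}

By Eqs.~\ref{eq:recon} and~\ref{eq:state}, every $g\in\cH$ satisfies
\begin{equation}\label{eq:pair}
\ip{f_T}{g}=\ip{\syn c}{g}=\sum_j\ip{\dphi_j}{g}\,c_j .
\end{equation}
This scalar series converges unconditionally, and therefore absolutely.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:scaled}}:
For $h=x\phi_i$ we have $h(0)=0$ and $h'=\phi_i+\upsilon_i$, so Lemma~\ref{lem:balance} reads
\[
T\dot c_i=B_iu(T)-c_i-\ip{f_T}{\upsilon_i}.
\]
The two equalities of Eq.~\ref{eq:pair}, with $g=\upsilon_i$, give Eqs.~\ref{eq:scaled} and~\ref{eq:scaledmatrix}. \hfill$\square$

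\medskip\noindent\textbf{Proof of Theorem~\ref{thm:translated}}:
For $h=\phi_i$, Lemma~\ref{lem:balance} reads
\[
\theta\dot c_i=B_iu(T)-\overline\phi_i(0)f_T(0)-\ip{f_T}{\phi_i'} .
\]
This is Eq.~\ref{eq:translated}, since $f_T=\syn c$ is right-continuous at $0$.
By Eq.~\ref{eq:pair}, the integrals in Eq.~\ref{eq:translatedmatrix} contribute exactly $\ip{f_T}{\phi_i'}$ to row $i$.
That row therefore holds precisely when $\sum_j\overline\phi_i(0)\dphi_j(0)c_j=\overline\phi_i(0)u(T-\theta)$, which is the stated condition. \hfill$\square$

\subsection{Extension to frames with jumps}\label{app:jumps}

\noindent\textbf{Proof of Proposition~\ref{prop:jumps}}:
For polynomial $u$, Eq.~\ref{eq:line} holds by Stieltjes integration by parts.
For general $u$, the averages $k\int_t^{t+1/k}u$ are continuous, are uniformly bounded on $J$, and converge to $u(t)$ at every point.
Choose polynomials within $1/k$ of them on $J$.
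Dominated convergence then carries Eq.~\ref{eq:integrated} over to $u$.
It also shows that $R$ is right-continuous, because $T\mapsto f_T(x)$ is right-continuous for each $x$ and $u$ is locally bounded.
Divide by $b-a$ and let $b\downarrow a$. \hfill$\square$

\end{document}
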